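# Approaching the Information-Theoretic Cost of Joint Delivery and Cache Placement in Polynomial Time under Log-Normal Shadowing and Bounded Pathloss

Claude

*Autonomous unpublished manuscript*

## Abstract

A base station serves Poisson requests for one popular file of finite lifetime and fills wireless cache nodes over the same downlink. Lv, Huang and Wang modeled this as a Markov decision process with exponentially many states, in which a cache either decodes a segment or discards it. We consider the minimum downlink cost over all codes and all causal schedulers, and show that it is the value of a multistage covering program. Our main result is a scheduler that is within a factor $1+\epsilon$ of this minimum. Its expected running time is polynomial in the numbers of caches, requests and placement opportunities, with an exponent independent of $\epsilon$. Coverage regions may overlap arbitrarily, and shadowing may have any spatial correlation. We assume log-normal shadowing of bounded variance that is independent over time, pathloss in a fixed range, and fixed numbers of antennas and segments. The key step uses Gaussian hypercontractivity to reproduce a noncausal placement causally and in less time. In some networks with $n$ caches, the scheduler beats every decode-or-discard policy by a factor $\Omega(\log n/\log\log n)$. The constants in the running time are far from practical.

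## I. Introduction

When cache nodes have no backhaul, every downlink transmission both serves a user and changes the cost of later requests. Lv, Huang and Wang [1] formulated this coupling as a dynamic program and identified low-complexity finite-horizon control as an open issue. Their formulation raises two questions. How little downlink resource can any scheme use over the lifetime of a file? Can that amount be approached without the curse of dimensionality?

### A. Related Works

The schedulers of [1] and its successors [2], [3] rest on approximate value functions. To our knowledge, no $1+\epsilon$ guarantee is known for them, and their benchmark is restricted to caches that keep only decoded data. Opportunistic multicast [4], [5] and scheduling with mutual information accumulation [6] have been studied for receivers known to want the message. Here the demand is random, and an unfilled cache makes later deliveries expensive.

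General stochastic optimization methods do not settle the question. The approximation scheme of Swamy and Shmoys [7] needs a constant number of stages, and sparse sampling [8] is exponential in the horizon. Cetin, Chen and Goldberg [9] and Zhang and Jaillet [10] evaluate gradient iterations lazily on the scenario tree. Their methods are efficient when an additive error proportional to the horizon is acceptable. In our problem, if all users are covered by caches, the entire optimal cost is at most doubly logarithmic in the problem size.

We borrow lazy evaluation from [9], [10] and a multiplicative update from [11]. Relaxing causality [12] and following the conditional mean of a noncausal solution [13] are also known ideas. The new ingredient is a conversion of noncausal plans into causal ones that loses only a factor $1+o(1)$.

### B. Our Contributions

Under the assumptions of Section II, we prove the following.

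- The minimum cost over all coding schemes equals the value of a covering program (Theorem 1). This step uses standard information theory.
- This value can be approached within $1+\epsilon$ in expected polynomial time, with or without proactive opportunities (Theorem 2). This is the main result.
- The exact optimum of the formulation in [1] can exceed this value by an unbounded factor (Theorem 3).

Section II gives the model and Section III states the theorems. Section IV introduces and solves a relaxed planning problem. Section V converts its solution into a causal scheduler. Section VI concludes, and the appendices contain the proofs.

## II. System Model

### A. File Request Model

The base station (BS) has $N_T$ antennas. There are $N_C$ single-antenna caches, and we consider one file.

**Model 1 (Stages).** Requests form a Poisson process of rate $\lambda$ on $(0,T]$, with $\lambda T\ge1$. User locations are i.i.d. with an arbitrary distribution. Proactive opportunities occur at the multiples of $T_p$, where $T_p=\infty$ is allowed. Each request or opportunity is a *stage*. A request stage has $N_S$ shadowing *blocks*, corresponding to the segments of [1], and a proactive stage has one.

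A user at location $\ell$ can reach an arbitrary set $A(\ell)$ of caches. The user is *covered* if this set is nonempty.

### B. Downlink Physical Layer Model

The cost is a weighted sum of energy and airtime, with positive weights. We choose units so that a symbol of power $P$ costs $1+P$.

**Model 2 (Channel).** Each block has its own standard Gaussian vector $G\in\mathbb R^{N_C+1}$, independent of everything else. Link $i$ has large-scale signal-to-noise ratio $P\rho_ie^{Z_i}$, where
$$Z_i=\langle\sigma_i,G\rangle,\qquad \|\sigma_i\|\le\sigma,\qquad 1/\Gamma\le\rho_i\le\Gamma .$$
Index $0$ denotes the requesting user, and $\rho_0,\sigma_0$ may depend on its location. The small-scale fading vectors $\mathbf h_i\sim\mathcal{CN}(0,\mathbf I)$ are independent across links and symbols and are known only to the receivers. The noise is independent Gaussian.

The ergodic rate of a set $A$ of receivers that pool their signals is
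$$I_A(P,G)=\mathbb E_{\mathbf h}\ln\det\Big(\mathbf I+\frac{P}{N_T}\sum_{i\in A}\rho_ie^{Z_i}\mathbf h_i\mathbf h_i^\dagger\Big).$$
For one receiver, this is the rate used in [1].

### C. File Transmission with Wireless Caching

As in [1], cache storage and cache-to-user links are free, and block lengths are unconstrained. The BS may transmit at every stage, including a request that the caches could serve alone. The *history* consists of the times, locations and shadowing of all stages up to the current one, and it is known to all nodes.

**Definition 1 (Coding scheme).** The file is a uniform message of $R_F$ nats. Block lengths are functions of the history. Channel inputs are functions of the history and the message. Shared randomness is allowed. Each user decodes at the end of its stage, using its own signal and everything its caches have received.

Let $J^*$ be the infimum of the limiting expected cost per nat as $R_F\to\infty$, over schemes whose expected number of decoding errors tends to zero. The policies of [1], applied to one file, are special cases.

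## III. Optimal Control over All Coding Schemes

### A. Problem Formulation

A *purchase* $v$ is a pair consisting of a block and a power $P$. Let $x_v\ge0$ be the cost spent on it per nat of the file. The information per unit cost, for a later user and for the current user respectively, is
$$b_v(\ell)=\frac{I_{A(\ell)}(P,G)}{1+P},\qquad a_v(\ell)=\frac{I_{A(\ell)\cup\{0\}}(P,G)}{1+P}.$$

**Problem 1 (Covering program).** Choose finitely many purchases per stage, causally, to minimize $\mathbb E\sum_vx_v$. Every request, with location $\ell$, must satisfy
$$\sum_{v\text{ in earlier stages}}b_v(\ell)x_v+\sum_{v\text{ in its own stage}}a_v(\ell)x_v\ge1. \tag{1}$$

### B. Main Results

**Theorem 1 (Fundamental limit).** The value of Problem 1 is $J^*$.

*Proof.* See Appendix A. ∎

In running times, we count as one step an elementary real operation, a random draw (including a user location), or an evaluation of $a_v$ or $b_v$. The model parameters and the fraction of uncovered users are known.

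**Theorem 2 (Polynomial-time scheduling).** Fix $\epsilon>0$, $\Gamma$, $\sigma$, $N_T$ and $N_S$, and let $M\ge\max\{N_C,\lambda T,T/T_p\}$. Under Models 1 and 2, there is a randomized causal scheduler that satisfies (1) for every request and has expected cost at most $(1+\epsilon)J^*$. Its expected total running time is at most $CM^{c_0}$. Here $c_0$ is an absolute constant and $C$ depends only on the fixed parameters.

The proof occupies Sections IV and V. The next result is an analogue of the logarithmic coding gain in reliable multicast [14].

**Theorem 3 (Cost of discarding).** Take $n$ caches with disjoint regions, each containing a fraction $1/n$ of the users. Let all $\rho_i=1$, and let the $Z_i$ be independent with variance $\sigma^2>0$. Let $\lambda T=n$ and $T/T_p\le n^2$. For fixed $\sigma,N_T,N_S$, we have $J^*=O(\ln\ln n)$. Every policy whose receivers decode each segment from a single block, as in [1], costs $\Omega(\ln n)$.

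*Proof.* See Appendix B. ∎

## IV. Low-Complexity Planning via Limited Lookahead

### A. Approximation of the Constraints

Let $\epsilon<1$. Raise powers below $\epsilon$ to $\epsilon$, and lower powers above $1/\epsilon$ to $1/\epsilon$ at constant energy. Then round up to a power of $1+\epsilon$. Since $I_A$ is increasing and concave in $P$, no receiver loses information. We may therefore use a fixed finite set of powers containing $1$. The resulting optimal value $B$ satisfies $B\le(1+\epsilon)^2J^*$.

From now on, $c$, $C$ and implied constants depend only on the fixed parameters. Since $M$ is only an upper bound, we may assume that it exceeds any such constant. Choose the time unit so that $\max\{\lambda,1/T_p\}=1$; then $T\le M$. Put
$$\Lambda=\lceil\ln\ln M\rceil,\qquad W=C\sqrt{\ln M},\qquad H=\lceil e^{\Lambda^6}\rceil,\qquad \zeta=\Lambda^{-4}.$$

Let $\alpha(\ell)=1+\mathbb E_G\,b(\ell)$, evaluated at power $1$. With $G'$ an independent standard Gaussian vector, define the Ornstein–Uhlenbeck operator
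$$U\varphi(G)=\mathbb E_{G'}\,\varphi\Big((1-\zeta)G+\sqrt{1-(1-\zeta)^2}\,G'\Big).$$

For a policy, let $s_t(\ell)=(1-\sum_vb_v(\ell)x_v)^+$, where the sum is over stages up to time $t$. Put $h(t)=\lambda\,\mathbb E[s_t(\ell)/\alpha(\ell)]$ for an independent location $\ell$. The function $h$ is nonincreasing.

**Lemma 1 (Rate estimates).** For every location and allowed power:

- (a) $1\le\alpha\le C\ln M$ and $\mathbb Ea\le C\alpha$. Both $\Pr(a>W\alpha)$ and $\mathbb E(a-W\alpha)^+$ are at most $M^{-10}$.
- (b) $\mathbb E(\alpha/a)^2\le C$. At a covered location, $\Pr(b\ge c\alpha)\ge c$.
- (c) $Ub\ge(1-C\zeta)b-C\zeta$ pointwise in $G$.

In addition:

- (d) $B\ge(\ln M)^{-2}$, and every feasible policy of cost $J$ has $\int_0^Th\le CJ$.

*Proof.* See Appendix C. ∎

The *gap* of a request is its shortfall in (1) divided by $\alpha(\ell)$, where all rates are first clipped at $W\alpha(\ell)$. Gaps lie in $[0,1]$. The next lemma shows that it suffices to control the largest gap, however many requests there are.

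**Lemma 2 (Repair).** If more than $\Lambda^2$ uncovered requests are expected, a polynomial-time policy has cost $(1+O(1/\Lambda))B$. Otherwise, consider any causal rule with expected spending $Y$ and largest gap $d$. It can be made feasible online, in polynomial time, at total expected cost at most
$$(1+O(1/\Lambda))\,(Y+C\Lambda^3\,\mathbb Ed).$$

*Proof.* See Appendix D. ∎

We assume the second case from now on.

### B. The Planning Problem

Put $T_1=T/\Lambda$, $K=\Lambda^7$ and $\Delta=T/K$. If $T>\Lambda H$, a *scenario* $\omega$ consists of the stage process on $(0,T_1+T]$ and an independent set of test requests. It has four parts.

1. The **opening** $(0,H]$ is revealed causally. Its requests count purchases as in (1).
2. **Epoch 0**, the interval $(H,T_1]$, is revealed all at once. Its requests are ignored.
3. **Epochs $1,\dots,K$** follow, each of length $\Delta$, and each is revealed at its start. A request in epoch $k$ counts only its own stage, the opening, and epochs $0,\dots,\max\{0,k-2\}$.
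4. **Test requests** arrive at rate $\lambda/\Lambda^5$ on $(0,2T_1]$, with the usual location distribution. They have no blocks and are never revealed. A test request at time $t$ counts the stages up to time $\bar t=\min\{T_1,\max\{H,t\}\}$.

If $T\le\Lambda H$, a scenario is just an opening of length $T$.

**Problem 2 (Planning).** A *plan* chooses each $x_v$ from the information available when the stage of $v$ is revealed. Let $d(\omega)$ be the largest gap under these counting rules. Minimize the convex function
$$\Phi(x)=\mathbb E\Big[\sum_vx_v+\Lambda^4d(\omega)\Big].$$

**Lemma 3 (Value of planning).** Some plan $u$ with all $u_v\le\Lambda^5$ satisfies $\Phi(u)\le(1+O(1/\Lambda))B$.

*Proof.* See Appendix E. ∎

### C. Learning Algorithm for the Plan

Given a plan and a scenario with $d>0$, select a request of largest gap by a fixed tie-breaking rule. If that request counts $v$, let $g_v$ be $\Lambda^4/\alpha(\ell)$ times its clipped rate for $v$. In all other cases let $g_v=0$. Thus $0\le g_v\le\Lambda^4W$.

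To *splice* $v$ with a sampled scenario, keep the information available to $v$ and take everything else from the sample.

**Algorithm 1 (Two-timescale learning).** Put $\eta=1/(\Lambda^5W)$. Run $R=\lceil\Lambda^7/\eta\rceil$ rounds, each of $\lceil\ln M\rceil$ iterations. Initialize opening purchases at $H^{-2}$ and all others at $M^{-2}$. An update has the form
$$x_v\leftarrow\min\{2\Lambda^5,\ x_v(1+\eta(g_v-1))\}. \tag{2}$$

- In each iteration, sample one scenario. Update every epoch purchase $v$, evaluating $g_v$ for the current plan on its splice with this sample.
- At the end of each round, sample another scenario and choose one of the round's plans uniformly. Update every opening purchase in the same way, using this sample and this plan.
- Output the average of the plans from all iterations.

Only the samples and random choices are stored. Values of the plan are computed recursively when needed.

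**Lemma 4 (Accuracy and complexity).** The output $x$ satisfies $\mathbb E\,\Phi(x)\le(1+O(1/\Lambda))B$. It can be evaluated along a scenario in expected time $M^{O(1)}$, with an absolute exponent.

*Proof.* See Appendix F. ∎

## V. Causal Caching Placement

### A. Reproducing a Noncausal Placement

A plan may select the best blocks of an epoch after seeing all of them. We now show that a memoryless rule achieves nearly the same mean effect, with high probability and in a much shorter window.

Call the proactive stages *usable* if $1/T_p\ge\lambda$, and otherwise call the request stages usable. A window of integer length $L$ contains either exactly $L$ usable stages or a Poisson number with mean $L$.

**Lemma 5 (Acceleration).** Fix an allowed power and an integer $L\in[\sqrt H,M]$. Let $0\le\varphi\le L\ln M$ and $\mu=\mathbb E\varphi(G)$. In the first block of each usable stage in a window of length $L$, spend
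$$\min\{U\varphi(G)/L,\ (\ln M)^{-5}\}. \tag{3}$$
The expected spending is at most $\mu$. If $\mu\le\sqrt L$, then for each location $\ell$, with probability at least $1-M^{-10}$, the clipped information delivered is at least
$$(1-2/\Lambda)\,\mathbb E[\varphi\, b(\ell)]-\alpha(\ell)\big(C\zeta\mu+(\ln M)^{-10/3}\big).$$

*Proof.* See Appendix G. ∎

### B. Online Scheduling

If $T\le\Lambda H$, the plan is already causal. Otherwise, divide real time into the opening $(0,H]$, a *transition* of length $2T_1/\Lambda^5$, and $K$ real epochs of length $\Delta$. Let $\xi$ be the real stage process, continued past $T$ for the analysis.

Rare, costly requests cannot be averaged out. We therefore couple $\xi$ with a scenario $\omega$ that shares such requests with it.

- Copy the opening and draw epoch 0 afresh. A transition request at time $H+t/\Lambda^5$ becomes a test request at time $t$.
- Let $\gamma_k(\ell)$ be the gap that an epoch-$k$ request at $\ell$ would have without its own stage. Let $\theta$ be the largest value of $\gamma_1$ among the test requests in $(T_1,2T_1]$, or $0$ if there are none. A request is *marked* in epoch $k$ if $\gamma_k(\ell)>\theta$.
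- For $k=1,\dots,K$, draw a fresh copy of epoch $k$. For each marked real request $j$ of that epoch, insert $j$ into this copy, with its shadowing and time offset, and delete the marked requests that precede it. Appending the result to the earlier epochs gives $\omega^j$. Continue $\omega$ as $\omega^j$ for the first such $j$. If there is none, use the fresh copy with all marked requests deleted.

By the strong Markov property of the Poisson process, each epoch has the correct law given all earlier parts and the test requests. Hence $\omega$ has the law specified in Section IV-B.

Divide the freshly drawn stages of $\omega$ into *groups*, each with a real window:

- The part of epoch 0 in $(2^iH,2^{i+1}H]$, for $i\ge0$, has the window $(H,H+2^iH/\Lambda^5]$.
- The fresh stages retained in epoch $k$, for $1\le k<K$, have real epoch $k+1$ as their window.

Round window lengths down to integers. For each group and power, define
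$$\varphi(G)=\mathbb E\Big[\sum_vx_v^{G}\,\Big|\,\xi\Big]. \tag{4}$$
The sum is over the group's purchases at that power. The quantity $x_v^G$ is the value of $x_v$ after the shadowing vector of its block is replaced by $G$.

**Algorithm 2 (Online scheduling).** Add the following purchases, and multiply the total by $(1-2/\Lambda)^{-1}$.

1. In the opening, follow the plan.
2. At a real request $j$ in an epoch, spend $\mathbb E[\mathbf 1\{j\text{ marked}\}\,x_v(\omega^j)\mid\xi]$ on each purchase $v$ of its stage.
3. For each group and power, apply (3) and (4) in the group's window.

Estimate each required expectation from $M^{12}$ simulations. These expectations depend only on the part of $\xi$ already observed, so the rule is causal.

**Lemma 6 (Cost of causality).** For a fixed plan $x\le2\Lambda^5$, Algorithm 2 has expected spending at most $(1+O(1/\Lambda))\Phi(x)+O(1/M)$. Its expected largest gap is $O(\Lambda^{-4})(\Phi(x)+B)$.

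*Proof.* See Appendix H. ∎

*Proof of Theorem 2.* Run Algorithm 1, then Algorithm 2 if $T>\Lambda H$, and apply Lemma 2. By Lemmas 4 and 6, the expected cost is at most
$$(1+O(1/\Lambda))B\le(1+O(1/\Lambda))(1+\epsilon)^2J^*.$$
The scheduler makes polynomially many evaluations of the plan. Taking $M$ above a sufficiently large constant and rescaling $\epsilon$ completes the proof. ∎

## VI. Conclusion

For one file under log-normal shadowing and bounded pathloss, the information-theoretic cost of joint delivery and placement can be approached in polynomial time. This holds for arbitrary coverage overlap and spatial correlation, and the cost can be far below the decode-or-discard optimum. The result is a complexity guarantee, and we make no claim about practical speed. Finite storage, coding across files, and competition among files for proactive opportunities are not treated.

## Appendix A: Proof of Theorem 1

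*Achievability.* Take a feasible policy and $\delta>0$. Send successive symbols of an i.i.d. isotropic Gaussian codeword, using $\lfloor(1+\delta)R_Fx_v/(1+P)\rfloor$ symbols at power $P$ for purchase $v$. For each realization of the stages, (1) and the random coding theorem show that every user's error probability tends to zero. Dominated convergence gives the same for the expected number of errors. Now let $\delta\to0$.

*Converse.* Fix the stage realization and the shared randomness. Let block $k$ have $n_k$ symbols and power $P_k$, averaged over symbols and messages. Both are causal quantities.

The fading law is invariant under unitary transformations of the input. Isotropic Gaussian inputs therefore maximize mutual information for every receiver set, by the argument of [15]. For user $j$ with error probability $p_j$, Fano's inequality and concavity in power give
$$(1-p_j)R_F-\ln2\le\sum_kn_kI_{A_{jk}}(P_k,G_k),$$
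where $A_{jk}$ is the set of receivers whose block-$k$ signals reach that user.

The purchases $n_k(1+P_k)/R_F$ thus satisfy (1) up to a shortfall $p_j+(\ln2)/R_F$. Fill this shortfall at power $1$ in the user's first block, whose rate we call $a_j$. By Lemma 1(b), $\mathbb E\sum_ja_j^{-2}<\infty$. Cauchy–Schwarz then shows that the added expected cost tends to zero. ∎

## Appendix B: Proof of Theorem 3

For the upper bound, use one campaign of size $1$ from Appendix D, with $M=n^2$, and complete each request directly.

For the lower bound, consider one segment. Spending $x$ on a block lets a receiver decode only if $xr(Z)\ge1$, where $r(Z)=C\min\{e^Z,1+Z^+\}$. For all $x>0$,
$$\Pr(xr(Z)<1)\ge e^{-Cx}.$$
For small $x$ this follows from Markov's inequality, and otherwise from the Gaussian lower tail.

With probability $1-o(1)$, there are $O(n^2)$ blocks and at least $n/2$ regions receive a request. Condition on such times and locations. With probability $1-o(1)$, every $r(Z)$ is at most $W=C\sqrt{\ln n}$. Every transmission that someone decodes then costs at least $1/W$.

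Suppose these transmissions cost at most $c\ln n$ in total. Round each cost up to a multiple of $1/W$, which at most doubles it. The resulting list of blocks and costs is one of $\exp(O((\ln n)^{5/2}))$ possibilities.

For a fixed list and small $c$, the caches independently fail all their decoding conditions with probability at least $n^{-1/4}$. A Chernoff bound and a union bound show that, with probability $1-o(1)$, every list leaves at least $\sqrt n$ requested caches empty. Serving their users costs at least $\sqrt n/W>c\ln n$, a contradiction. ∎

## Appendix C: Proof of Lemma 1

By Cauchy–Binet, the determinant in $I_A$ is a nonnegative combination of the terms $\exp(\sum_{i\in S}Z_i)$ with $|S|\le N_T$. Hence $I_A$ is convex, nondecreasing and $N_T$-Lipschitz in the sup norm of $Z$. The rates $b\le a$ are therefore convex and $N_T\sigma$-Lipschitz in $G$. By Gaussian concentration, each deviates from its mean by more than $z$ with probability at most $2e^{-cz^2}$. By concavity in $P$, the rates at different allowed powers agree within constant factors.

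(a) Bounding the log-determinant by $N_T\ln(1+\text{trace})$ and applying Jensen's inequality gives $\alpha\le C\ln M$. The rank-one determinant formula gives $a\le b+I_{\{0\}}$, so $\mathbb Ea\le C\alpha$. Concentration gives the two tail bounds.

(b) Since $a\ge c\min\{1,e^{Z_0}\}$, we have $\mathbb Ea^{-4}\le C$. This settles the case $\alpha\le2$. Otherwise $\mathbb Eb\ge c\alpha$ and $\Pr(b<\mathbb Eb/2)\le2e^{-c\alpha^2}$. Cauchy–Schwarz gives
$$\mathbb E(\alpha/a)^2\le C+C\alpha^2e^{-c\alpha^2/2}\le C.$$
At a covered location, $\mathbb Eb\ge c\alpha$ and $\operatorname{Var}b\le C$. The Paley–Zygmund inequality gives the second claim.

(c) The uncovered case is trivial. Otherwise let $z=\max_{i\in A(\ell)}Z_i^+$. Jensen's inequality, monotonicity and the Lipschitz bound give
$$Ub(G)\ge b((1-\zeta)G)\ge b(G)-N_T\zeta z.$$
Keeping only the cache with the largest $Z_i$ shows that $b\ge cz-C$. Substituting this bound on $z$ proves (c).

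(d) With probability at least $1/2$, there is a request whose rates are all at most $W\alpha\le C(\ln M)^{3/2}$. This gives the bound on $B$.

A request at time $t$ forces spending of at least $s_{t-}(\ell)/\max_va_v(\ell)$ in its stage. Its location and shadowing are independent of the past, and $\mathbb E[1/\max_va_v\mid\ell]\ge1/(C\alpha)$ by (a). Integrating over $t$ completes the proof. ∎

## Appendix D: Proof of Lemma 2

A *campaign of size $\delta$* has consecutive phases $i=0,\dots,\lceil\log_2(C\ln M)\rceil$. Phase $i$ spends $C\delta/2^i$ at power $1$ in each of the next $2^i$ stages. The campaign costs $O(\Lambda\delta)$.

By Lemma 1(b) and a Chernoff bound, phase $i$ delivers $\delta\alpha(\ell)$ to a covered location except with probability $e^{-c2^i}$. The expected number of later covered requests that do not receive this amount is therefore at most
$$1+\sum_i2^{i+1}e^{-c2^i}+M\cdot M^{-1}=O(1).$$

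In the first case, launch one campaign of size $1$ at time $0$, and complete every request as cheaply as possible. The cost of the uncovered users is unavoidable and is at least $c\Lambda^2$. Everything else costs $O(\Lambda)$ in expectation.

In the second case, launch a campaign of size $\delta$ whenever the running maximum of the original rule's gaps increases by $\delta$. Let $s'_j$ be the shortfall that remains at request $j$. Then $s'_j/\alpha_j$ is at most the total size of the campaigns launched so far that have not delivered to $j$. The sizes sum to $d$, so
$$\mathbb E\sum_js'_j/\alpha_j\le(C+\Lambda^2)\,\mathbb Ed.$$

Complete request $j$ at power $1$ in its first block, whose rate is $a_j$. Let $s_j\ge s'_j$ be its deficit just before its stage under the final policy. The completion costs
$$\frac{s'_j}{a_j}\le\Lambda\frac{s'_j}{\alpha_j}+\frac{s_j}{\alpha_j}\cdot\frac{\alpha_j}{a_j}\mathbf 1\Big\{\frac{\alpha_j}{a_j}>\Lambda\Big\}.$$

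Given the location, $a_j$ is independent of $s_j$. By Lemma 1(b) and (d), the second terms have expected sum at most $CJ/\Lambda$, where $J$ is the final expected cost. This cost is finite when $Y$ is. Hence $J\le Y+C\Lambda^3\,\mathbb Ed+CJ/\Lambda$. ∎

## Appendix E: Proof of Lemma 3

Take a feasible policy of cost at most $(1+1/\Lambda)B$. By averaging, we may take it to be deterministic. Lemma 1(d) gives $th(t)\le CB$ for $t\le T$.

Suppose $T>\Lambda H$. Extend the policy to time $T+T_1$ by completing each request directly. By Lemma 1(b), this costs at most $CT_1h(T)=O(B/\Lambda)$. Use this policy as a plan, and ignore clipping for the moment.

The expected sum of the gaps of the test requests is
$$\Lambda^{-5}\int_0^{2T_1}h(\bar t)\,dt\le2\Lambda^{-5}\int_0^{T_1}h=O(B/\Lambda^5).$$

A request at time $t>T_1$ counts all stages up to $t'=\max\{T_1,t-2\Delta\}$, and its own stage supplies at least $s_{t-}(\ell)$. The expected sum of these gaps is at most
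$$\int_{T_1}^{T_1+T}\big(h(t')-h(t)\big)\,dt\le2\Delta h(T_1)=O(B/\Lambda^6).$$

If $T\le\Lambda H$, there are no such gaps. In either case, now clip the rates and cap each purchase at $\Lambda^5$. Clipping has an effect with probability $O(M^{-8})$. By Markov's inequality, capping has an effect with probability $O(B/\Lambda^5)$. Since $d\le1$, we obtain $\Lambda^4\,\mathbb Ed=O(B/\Lambda)$. ∎

## Appendix F: Proof of Lemma 4

*Accuracy.* Take $u$ from Lemma 3 and put $w=u/(1-1/\Lambda)\le2\Lambda^5$. For one purchase, define the nonnegative potential
$$\Psi(x)=w\ln(w/x)-w+x.$$
The cap in (2) cannot increase $\Psi$. Since $\eta g\le1/\Lambda$, the inequality $\ln(1+z)\ge z-z^2$ gives
$$\ln(1+\eta(g-1))\ge\eta\big[(1-1/\Lambda)g-(1+1/\Lambda)\big].$$
Telescoping over the $n_v$ updates of purchase $v$ yields
$$\frac1{n_v}\sum_kx_v^k(1-g_v^k)\le\frac1{n_v}\sum_ku_v\big(1+O(1/\Lambda)-g_v^k\big)+\frac{\Psi(x_v^1)}{\eta n_v}. \tag{5}$$

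Sum (5) over the purchases of an independent scenario and take expectations. Each sample is independent of the plan evaluated on it. By independent increments, a splice has the conditional law of a scenario given the information available to $v$. We may therefore replace each sampled $g_v$ by its value on the scenario over which we sum. For opening purchases, the uniform choice within a round turns the average over rounds into the average over all iterations.

Let $y=\Lambda^4/\alpha(\ell)$ for the selected request, and let $y=0$ if $d=0$. Then $y-\sum_vg_vx_v$ equals the penalty of $x$, while $y-\sum_vg_vu_v$ is at most the penalty of $u$. Add $y$ to both sides of the summed inequality. Convexity gives
$$\mathbb E\,\Phi(x)\le(1+O(1/\Lambda))\Phi(u)+\mathbb E\sum_v\frac{\Psi(x_v^1)}{\eta n_v}.$$

For the opening, $\mathbb E\sum_v\Psi(x_v^1)=O(\Lambda^6B)$ and $\eta n_v\ge\Lambda^7$. For the epochs, the corresponding bounds are $O(B\ln M)$ and $\Lambda^7\ln M$. The last term is therefore $O(B/\Lambda)$.

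*Complexity.* Let $Q=R\lceil\ln M\rceil$ be the number of iterations. Suppose first that the opening iterates are known. Evaluating one epoch needs $Q$ splices, and each splice calls only for later epochs. All epochs thus cost a polynomial times
$$(Q+1)^{K+1}=\exp(O(\Lambda^8))=M^{o(1)}.$$
Call this cost $F$.

Let $n_0$ be the total number of opening stages in the given scenario and the $R$ end-of-round samples. Every spliced opening has at most $n_0$ stages. The cost $t_r$ of evaluating an opening through round $r$ satisfies $t_r\le n_0\sum_{r'<r}(t_{r'}+F)$. Hence $t_R\le(n_0+1)^RF$.

The variable $n_0$ is a constant plus a Poisson variable, with mean $O(\Lambda HR)$. Its moments of order $O(R)$ are at most
$$(C\Lambda HR)^{O(R)}=\exp\big(O(\Lambda^{18}\sqrt{\ln M})\big)=M^{o(1)}.$$
The remaining factors are fixed polynomials in $M$ and in Poisson stage counts. Hölder's inequality gives the stated expected time. It gives the same kind of bound for the polynomially many evaluations made by Algorithm 2. ∎

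## Appendix G: Proof of Lemma 5

The cost bound follows from $\mathbb EU\varphi=\mu$.

Nelson's hypercontractive inequality [16] states that $\|U\varphi\|_2\le\|\varphi\|_p$ for $p=1+(1-\zeta)^2$, in every dimension. Put $D=L\ln M$. Since $2/p-1\ge\zeta$ and $\mu/D\le H^{-1/4}$,
$$\mathbb E(U\varphi)^2\le(D^{p-1}\mu)^{2/p}\le\mu D(\mu/D)^\zeta\le\mu D\,e^{-\Lambda^2/4}.$$
With $\beta=(\ln M)^{-5}$, the mass removed by the cap in (3) is
$$\mathbb E(U\varphi-\beta L)^+\le\frac{\mathbb E(U\varphi)^2}{\beta L}\le\mu(\ln M)^6e^{-\Lambda^2/4}\le\frac{\zeta\mu}{W}.$$

Let $S$ be the clipped information delivered. The operator $U$ is self-adjoint, so Lemma 1(a) and (c) give
$$\mathbb ES\ge\mathbb E[\varphi\,Ub]-DM^{-10}-\alpha\zeta\mu\ge(1-C\zeta)\,\mathbb E[\varphi b]-C\alpha\zeta\mu-M^{-8}.$$

The variable $S$ is a sum of a fixed or Poisson number of independent terms in $[0,\tau]$, where $\tau=\beta W\alpha$. In both cases, for $z>0$,
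$$\mathbb Ee^{-zS/\tau}\le\exp\big(-(1-e^{-z})\,\mathbb ES/\tau\big).$$
Take $z=1/\Lambda$. With probability at least $1-M^{-10}$,
$$S\ge(1-1/\Lambda)\,\mathbb ES-10\Lambda\tau\ln M.$$
The last term is $O(\alpha\Lambda(\ln M)^{-7/2})$, which proves the lemma. ∎

## Appendix H: Proof of Lemma 6

We first treat all expectations in Algorithm 2 as exact.

*Marked requests are sparse.* Put $m=\lambda\Delta\Pr_\ell(\gamma_1(\ell)>\theta)$. Since $\gamma_k$ is nonincreasing in $k$, $m$ bounds the conditional mean number of marked real requests in every epoch.

The number of test requests in $(T_1,2T_1]$ has mean $\Lambda\lambda\Delta$. The Poisson mass strictly above their maximum exceeds $z$ with probability at most $e^{-z}$. Conditional on the non-test part of $\omega$, the variable $\Lambda m$ is therefore dominated by a unit exponential. Thus
$$\mathbb E[e^m\mid\text{non-test part of }\omega]\le(1-1/\Lambda)^{-1}. \tag{6}$$

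Condition on everything, real or simulated, that precedes epoch $k$. A marked request inserted at a given time is the first marked one with probability at least $e^{-m}$. The Mecke formula for Poisson processes gives, for every $F\ge0$,
$$\mathbb E\sum_{j\text{ marked}}F(\omega^j,j)\le e^m\,\mathbb E\big[F(\omega^{j_1},j_1)\mathbf 1\{j_1\text{ exists}\}\big], \tag{7}$$
where $j_1$ is the first marked real request of the epoch.

*Spending.* The shadowing vector of a fresh block is independent of $\xi$ and of whether the block is retained. Hence (4) implies, for every $F\ge0$,
$$\mathbb E_G[\varphi(G)F(G)]=\mathbb E\Big[\sum_vx_vF(G_v)\,\Big|\,\xi\Big]. \tag{8}$$

By Lemma 5 and (8), Step 3 spends in expectation at most what the plan spends on fresh stages. By (7), Step 2 spends at most the expectation of $e^m$ times what the plan spends on inserted requests. Before scaling, the expected total is at most $\mathbb E[e^m\sum_vx_v]$. Now apply (6).

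*Gaps in the scenarios $\omega^j$.* Let $d^*$ be the largest gap of a marked real request $j$ in its own $\omega^j$. Let $d'$ be the largest non-test gap in $\omega$.

Fix $z>0$. Let $E_k$ be the event that some marked $j$ in epoch $k$ has gap above $z$ in $\omega^j$. Let $E'_k\subseteq E_k$ be the event that $j_1$ does. By (7),
$$\Pr(d^*>z)\le\sum_k\mathbb E\big[e^m\mathbf 1\{E'_k\text{ and no earlier }E_i\}\big]\le\mathbb E\big[e^m\mathbf 1\{d'>z\}\big].$$
The second inequality holds because the events in the sum are disjoint. Integrating over $z$ and using (6) gives $\mathbb Ed^*\le2\,\mathbb Ed(\omega)$.

*Real gaps.* Every window has length $L\in[\sqrt H,M]$, and its function satisfies $\varphi\le C\Lambda^{10}L\le L\ln M$. This function is determined before the window begins. Put
$$\kappa=\sum_{\text{groups, powers}}\big(C\zeta\mu+(\ln M)^{-10/3}\big).$$
The sum has $O(\ln M)$ terms, so $\mathbb E\kappa=O(\Lambda^{-4})(\Phi(x)+B)$.

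If some $\mu$ exceeds $\sqrt L$, then $\kappa\ge1$ and the gap bound below is trivial. For the other groups, Lemma 5 holds for all requests that follow the group's window, except with total probability $O(M^{-8})$.

Consider a real request, and the stages that a request at its position may count in the scenario. These are of three kinds.

- Opening purchases are made exactly.
- For an inserted request, Step 2 buys at least the conditional mean of the planned purchases, on the same blocks.
- Every counted fresh stage belongs to a group whose window has ended, so Lemma 5 and (8) apply.

Opening and transition requests have gap at most $d(\omega)$ in the scenario. An unmarked epoch request has gap at most $\theta\le d(\omega)$ without its own stage. A marked one has gap at most $d^*$ once the purchases averaged in Step 2 are included. Before scaling, the real request therefore receives clipped information at least
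$$(1-2/\Lambda)\big(1-\alpha\,\mathbb E[d+d^*\mid\xi]\big)-\alpha\kappa.$$
After scaling, every real gap is at most $\mathbb E[d+d^*\mid\xi]+2\kappa$. Since $\mathbb Ed\le\Phi(x)/\Lambda^4$, the gap bound follows.

*Sampling.* Each estimated quantity is the mean of a variable that can be simulated from the observed past and has second moment $O(M^3)$. The expected number of estimates is $O(M\ln M)$. With $M^{12}$ samples each, their total absolute error has mean $O(M^{-3})$. This error bounds the change in spending up to a constant factor, and $W$ times it similarly bounds the change in every gap. ∎
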